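# Universal Minors in Every Good Linear Code over a Prime Field, and the Cost of Optimizing over Hash Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based algorithms for discrete integration call an oracle that maximizes a weight function over a bin of a hash function. Maity, Mazumdar and Pal asked for pairwise independent hash families that make this oracle tractable, at least for some classes of weights. For affine hashes and product weights, the oracle is a soft-decision maximum-likelihood decoder. The question therefore meets an old one in coding theory: can any asymptotically good linear code be decoded optimally in polynomial time?

We prove that over a fixed prime field, every linear code of constant relative distance and large dimension $k$ can be shortened and punctured to every linear code of length at most $k^c$ and dimension at most $c\log^2k$. Two lower bounds follow for every asymptotically good family of linear codes over a fixed finite field. Unconditionally, any linear program describing the codeword polytope has size $n^{\Omega(\log n)}$. If 3-SAT on $r$ variables needs circuits of size $2^{\omega(\sqrt r)}$, then worst-case soft-decision decoding takes superpolynomial time, even after unlimited preprocessing of the code. Both bounds also hold for constant-rate Reed–Solomon codes over polynomial-size fields of fixed characteristic. They hold as well for worst-case product weights on the nonempty bins of almost every member of any pairwise independent affine hash family over a fixed field, when the number of constraints lies between $n^{\alpha}$ and $n-n^{\alpha}$ for a fixed $\alpha>0$.

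## 1 Introduction

Partition functions, permanents and model counts are all sums of the form
$$S(w)=\sum_{\sigma\in\mathbb F_q^n}w(\sigma),\qquad w\ge 0 .$$
The `WISH` algorithm of Ermon et al. [6] estimates such a sum by drawing affine hash functions $h(\sigma)=A\sigma+b$ and asking a MAX-oracle for
$$\max_{\sigma:\ h(\sigma)=z}w(\sigma).\tag{1}$$
Maity, Mazumdar and Pal [15] improved the approximation factor over large alphabets. They identify the oracle as the main drawback of the method. They close by asking for hash functions that keep pairwise independence and make (1) easy, and they suggest that this may be possible for restricted classes of weights.

A basic such class consists of the product weights $w(\sigma)=\prod_i2^{-f_i(\sigma_i)}$. These are Potts models with site-dependent fields and no edges. A nonempty bin is a translate of the linear code $C=\ker A$, so (1) becomes
$$\min_{x\in C}\ \sum_{i=1}^nf_i(x_i).\tag{2}$$
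This is *soft-decision maximum-likelihood decoding* of $C$. The link between the oracle and decoding was observed in [7].

Pairwise independence leaves the designer a wide choice of codes, but it forces most of them to have large distance. So we are led to ask whether (2) is easy for *some* asymptotically good family, that is, a family whose rate and relative distance are bounded away from zero.

**Limits of the known hardness results.** Earlier work does not answer this question.

- *Classes that contain a hard code.* Decoding is NP-hard when the code is part of the input [3], and some codes remain hard after preprocessing [4]. Guruswami and Vardy [10] proved NP-hardness for Reed–Solomon codes with specially chosen evaluation points in exponentially large fields. A designer can avoid all these codes. For Reed–Solomon codes over small fields, Cheng and Wan [5] gave reductions from the discrete logarithm problem.

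- *Particular algorithms.* Good codes have large trellises [14]. Kashyap [12] showed that the linear programming relaxation of [8] cannot be exact for a good binary family, even if all parity checks are used. Other algorithms, and linear programs with additional variables, are not excluded by these results.

- *Minors.* Kashyap conjectured that no proper class of binary codes closed under shortening and puncturing is asymptotically good. Nelson and van Zwam [17] derived this from the matroid structure theory of Geelen, Gerards and Whittle. Their result concerns minors of fixed size. A code of dimension $O(\log n)$ can be decoded exhaustively in polynomial time, so a lower bound needs minors of superlogarithmic dimension.

**Our contributions.** We show that such minors always exist. Over a fixed prime field, every linear code of constant relative distance and large dimension $k$ has as minors *all* codes of length at most $k^c$ and dimension at most $c\log^2k$ (Theorem 1). The proof uses no matroid structure theory and no assumption on the rate.

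Let $\mathrm{SAT}_\tau(r)$ be the minimum size of a Boolean circuit deciding satisfiability of $\tau$-CNF formulas on $r$ variables. Some of our conclusions use the following assumption.

> **Hypothesis (H).** For some fixed $\tau\ge3$, we have $\log \mathrm{SAT}_\tau(r)/\sqrt r\to\infty$.

We avoid the Exponential Time Hypothesis, since recent preprints report $2^{o(r)}$ algorithms (see [20]). Running times such as $2^{r/\mathrm{polylog}\,r}$ are consistent with (H).

For every asymptotically good family of linear codes over a fixed field, Theorem 3 gives the following.

1. Every linear program whose feasible region projects onto the codeword polytope has $n^{\Omega(\log n)}$ inequalities. This is unconditional.
2. Under (H), problem (2) has no polynomial-size circuits. If $\mathrm{SAT}_\tau(r)\ge2^{r^{1-o(1)}}$, it needs size $n^{(\log n)^{1-o(1)}}$.

The theorem also covers alphabets of polynomial size and fixed characteristic. To our knowledge these are the first superpolynomial bounds of either kind that hold for all good linear codes.

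Theorem 4 transfers both bounds to the MAX-oracle. Under (H), no pairwise independent affine family over a fixed field has a polynomial-time oracle for a class that contains all product weights. This answers the question of [15] negatively for affine families and such classes, with tractability understood in the worst case.

**Scope.** The bounds are quasi-polynomial, and we do not prove NP-hardness. The hard weights depend on the code. Thus the results do not address decoding under random noise, or a fixed weight function with a random hash. We also do not treat nonlinear hashes, or the unions of several bins used in [15].

**Organization.** Section 2 gives the definitions and outlines the argument. Section 3 constructs the minors. Section 4 derives the lower bounds.

## 2 Background and our techniques

Fix a prime $p$ and write $\mathbb F=\mathbb F_p$. In Sections 2 and 3, a *code* is a subspace $C\subseteq\mathbb F^n$. Its *redundancy* is $n-\dim C$. For disjoint sets $E,U\subseteq[n]$, define the *minor*
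$$C[E;U]=\{x_E:\ x\in C,\ x_i=0\text{ for all }i\notin E\cup U\}.$$
The coordinates in $U$ are punctured and those outside $E\cup U$ are shortened. We identify codes that differ by a renaming of coordinates. A minor of a minor is a minor.

Let $h_1,\dots,h_n$ be the columns of a parity-check matrix of $C$, and let $\langle J\rangle$ be the span of $\{h_j:j\in J\}$. If $C$ has distance at least $d$, then any $d-1$ columns are independent. Moreover,
$$C[E;U]=\Big\{x\in\mathbb F^E:\ \sum_{e\in E}x_eh_e\in\langle U\rangle\Big\}.\tag{3}$$
To obtain a prescribed minor, we must therefore find columns whose span contains the prescribed combinations of $(h_e)_{e\in E}$ and no others.

Let $(h_i)_{i\in I}$ be a family of vectors that spans a space $V$. Repetitions and zero vectors are allowed. A *step* is the random vector $y=ah_i$, where $i\in I$ and $a\in\mathbb F\setminus\{0\}$ are uniform and independent. Put $\chi(x)=\exp(2\pi\mathrm ix/p)$. For a linear functional $u\in V^*$, define
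$$\zeta(u)=\Pr_i[u(h_i)=0],\qquad\beta(u)=\mathbb E\,\chi(u(y))=\frac{p\,\zeta(u)-1}{p-1}.$$
The family is *$\varepsilon$-biased* [16] if $|\beta(u)|\le\varepsilon$ for all $u\ne0$. The image of an $\varepsilon$-biased family in any quotient of $V$ is again $\varepsilon$-biased. For such a family, Fourier inversion gives
$$\big|\Pr[y_1+\dots+y_j\in x+Y]-p^{-\operatorname{codim}Y}\big|\le\varepsilon^j\tag{4}$$
for independent steps $y_1,\dots,y_j$, every subspace $Y$ and every $x\in V$.

We use two published results. The first combines the Balog–Szemerédi theorem [2] with Ruzsa's theorem on small sumsets in groups of bounded exponent [18].

**Fact A.** *For every $\mu>0$ there is $\rho=\rho(p,\mu)>0$ with the following property. Let $S$ be a nonempty subset of a finite vector space over $\mathbb F$. If $u_1-u_2=u_3-u_4$ has at least $\mu|S|^3$ solutions in $S$, then some subspace $L$ satisfies $|S\cap L|\ge\rho\max(|S|,|L|)$.*

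The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities describing a polyhedron that has $P$ as an affine image. It does not increase when we pass to a face or an affine image. The second result is due to Kaibel and Weltge [11], who sharpened a theorem of Fiorini et al. [9].

**Fact B.** *The polytope $\mathrm{COR}(r)=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^r\}$ has extension complexity at least $1.5^r$.*

Our construction has three stages.

First, we keep an information set and a few random coordinates, and puncture the rest. The resulting code has rate close to one, and its redundancy is within a constant factor of the sphere-packing bound.

Second, we show that any code with such parameters has a minor whose parity-check columns have polynomially small bias. Factoring out random columns creates a gap: each surviving functional has either tiny bias or constant bias. Fact A then shows that functionals of the second kind are few enough to be removed. The Cauchy–Schwarz argument for the additive structure of large Fourier coefficients is standard [19, Section 4.6].

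Third, we impose the generators of the target code one at a time. In dimension $s$, each generator can be written as a combination of $O(s/\log k)$ columns without creating an unwanted relation. Factoring out these columns preserves the bias, so the next generator costs the same *fraction* of a smaller dimension. The dimension therefore lasts for $\Omega(\log^2k)$ rounds. A similar geometric decay produces the squared logarithm in the Karmarkar–Karp differencing method [13].

## 3 Universal minors and their analysis

The main result of this section is the following.

**Theorem 1.** *For every prime $p$ there is $c>0$ with the following property. Let $\delta>0$, and let $k$ be sufficiently large in terms of $p$ and $\delta$. If $C\subseteq\mathbb F_p^n$ has dimension $k$ and distance at least $\delta n$, then every code over $\mathbb F_p$ of length at most $k^c$ and dimension at most $c\ln^2k$ is a minor of $C$.*

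We deduce it from a statement about codes of high rate.

**Theorem 2.** *For every prime $p$ there is $c_0>0$ with the following property. Let $K\ge1$, and let $C\subseteq\mathbb F_p^n$ have distance at least $d$ and redundancy at most $Kd\ln(n/d)$. If $N=\min(d,n/d)$ is sufficiently large in terms of $p$ and $K$, then every code over $\mathbb F_p$ of length at most $N^{c_0}$ and dimension at most $c_0\ln^2N$ is a minor of $C$.*

We prove one lemma for each of the three stages.

**Lemma 1.** *A code as in Theorem 1 can be punctured to a code that satisfies the hypotheses of Theorem 2 with $K=75/\delta$ and $N\ge k^{1/3}$.*

*Proof.* Put $d=\lceil\sqrt k\rceil$ and $m=\lceil24d\ln k/\delta\rceil$. For large $k$ we have $m\le k\le n$. Let $B$ be an information set, so that restriction to $B$ is a bijection from $C$ to $\mathbb F^B$. Let $R$ be a uniformly random $m$-subset of $[n]$.

At most $(kp)^d\le k^{2d}$ codewords have fewer than $d$ nonzero entries in $B$. For a fixed nonzero codeword, the number of nonzero entries in $R$ is hypergeometric with mean at least $\delta m$. By the Chernoff bound, it is below $\delta m/2$ with probability at most $e^{-\delta m/8}\le k^{-3d}$. Since $\delta m/2\ge d$, some choice of $R$ gives every nonzero codeword at least $d$ nonzero entries in $B\cup R$.

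Puncture all other coordinates. The new code has length $n'\ge k$, dimension $k$, distance at least $d$ and redundancy at most $m$. For large $k$ we have $n'/d\ge k^{1/3}$. Hence $m\le(75/\delta)\,d\ln(n'/d)$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 2, there are sets $U\subseteq I\subseteq[n]$ such that $\langle I\rangle/\langle U\rangle$ has dimension at least $N$ and the image of $(h_i)_{i\in I}$ in it is $N^{-1/40}$-biased.*

*Proof.* Set
$$g=\frac nd,\quad D=d\ln g,\quad\varepsilon=g^{-1/40},\quad\kappa=\frac1{5\ln p},\quad\lambda=\frac1{40pK},\quad\eta=\frac{\kappa}{200\ln p}.$$
The last three quantities depend only on $p$ and $K$. Both $d$ and $g$ are at least $N$, so we may assume that they are large.

*Step 1: choosing $I$.* Start with $I=[n]$. Suppose some subspace of $\langle I\rangle$ of codimension at least $\eta D$ contains $h_i$ for at least $|I|/\ln g$ indices $i\in I$. Then replace $I$ by the set of those indices, and repeat. The initial dimension is at most $KD$, so there are at most $K/\eta$ replacements. At the end,
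$$|I|\ge n(\ln g)^{-K/\eta}\ge n/\sqrt g .$$
Put $V=\langle I\rangle$ and $s=\dim V\le KD$. We have arranged the following property.

> $(*)$ A subspace of $V$ that contains at least a $1/\ln g$ fraction of the columns in $I$ has codimension less than $\eta D$.

From now on, steps and the functions $\zeta,\beta$ refer to the family $(h_i)_{i\in I}$.

*Step 2: a moment bound.* Let $\ell$ be the largest even integer below $d$. Any $\ell$ columns are independent. So $\ell$ steps can sum to zero only if each index that occurs does so at least twice, and then at most $\ell/2$ indices occur. Therefore
$$\Pr[y_1+\dots+y_\ell=0]\le\binom{|I|}{\ell/2}\Big(\frac{\ell}{2|I|}\Big)^{\ell}\le\Big(\frac{e\ell}{2|I|}\Big)^{\ell/2}\le\Big(\frac e{2\sqrt g}\Big)^{\ell/2}\le e^{-D/5}=p^{-\kappa D}.$$
By Fourier inversion,
$$\sum_{u\in V^*}\beta(u)^\ell\le p^{s-\kappa D}.\tag{5}$$
All terms are nonnegative, and the term $u=0$ shows that $s\ge\kappa D$.

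*Step 3: creating a gap.* Draw $t=s-\lceil\kappa D/2\rceil$ columns from $I$, independently and uniformly. A functional $u$ with $|\beta(u)|\le\lambda$ vanishes on all of them with probability
$$\zeta(u)^t\le p^{-t}e^{p\lambda t}\le p^{-t}e^{D/40}.$$
By (5), at most $\varepsilon^{-\ell}p^{s-\kappa D}\le e^{D/40}p^{s-\kappa D}$ functionals have $|\beta(u)|\ge\varepsilon$. The expected number of functionals that satisfy $\varepsilon\le|\beta(u)|\le\lambda$ and vanish on all drawn columns is thus at most
$$e^{D/20}p^{s-t-\kappa D}\le p\,e^{-D/20}<1 .$$
Fix a draw for which there are none. Let $G\subseteq V^*$ be the space of functionals that vanish on the drawn columns, and put
$$S=\{u\in G:|\beta(u)|>\lambda\}.$$
Then $\dim G\ge\kappa D/2$ and $0\in S$. Every $u\in G\setminus S$ has $|\beta(u)|<\varepsilon$.

*Step 4: $S$ is small.* Let $\theta_u$ be the sign of $\beta(u)$. For independent uniform $u,v\in S$,
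$$\mathbb E_{u,v}\,\theta_u\theta_v\beta(u-v)=\mathbb E_y\big|\mathbb E_u\theta_u\chi(u(y))\big|^2\ge\big(\mathbb E_u|\beta(u)|\big)^2\ge\lambda^2 .$$
Since $u-v\in G$, the left side is at most $\Pr[u-v\in S]+\varepsilon$. For large $g$, it follows that at least $\lambda^2|S|^2/2$ pairs have their difference in $S$. By Cauchy–Schwarz, $u_1-u_2=u_3-u_4$ has at least $\lambda^4|S|^3/4$ solutions in $S$.

Fact A gives a subspace $L\subseteq V^*$ with $|S\cap L|\ge\rho\max(|S|,|L|)$, where $\rho$ depends only on $p$ and $K$. Let $L^\perp\subseteq V$ be its annihilator. For independent steps $y,y'$,
$$\Pr[y-y'\in L^\perp]=\mathbb E_{u\in L}\,\beta(u)^2\ge\rho\lambda^2 .$$
So for some value of $y'$, the subspace $L^\perp+\mathbb Fy'$ contains at least a $\rho\lambda^2$ fraction of the columns in $I$. Its codimension is at least $\dim L-1$. For large $g$ we have $\rho\lambda^2\ge1/\ln g$, so $(*)$ gives $\dim L<\eta D+1$. Hence
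$$|S|\le|L|/\rho\le p^{2\eta D}=e^{\kappa D/100}.$$

*Step 5: removing $S$.* Draw $t'=\lfloor\kappa D/8\rfloor$ more columns from $I$. A functional with $\zeta(u)\le9/10$ vanishes on all of them with probability at most $e^{-t'/10}$. Since $|S|e^{-t'/10}<1$, we can fix a draw on which no such member of $S$ vanishes identically.

Let $G'\subseteq G$ consist of the functionals that vanish on the new columns, and put $S'=S\cap G'$. Every $u\in S'$ has $\zeta(u)>9/10$. If $u,v\in S'$, then $\zeta(u+v)>4/5$, so $\beta(u+v)>3/5>\lambda$ and $u+v\in S'$. Thus $S'$ is a subspace, and its dimension is at most $2\eta D\le\kappa D/8$. The columns in $I$ span $V$. We can therefore choose $\dim S'$ further columns on which no nonzero member of $S'$ vanishes identically.

Let $U$ consist of all columns chosen in Steps 3 and 5. The dual of $V/\langle U\rangle$ is a subspace of $G$ that meets $S$ only in $0$. Its nonzero members therefore satisfy $|\beta(u)|<\varepsilon\le N^{-1/40}$. Its dimension is at least
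$$\kappa D/2-\kappa D/8-\kappa D/8=\kappa D/4\ge d\ge N.$$
This proves the lemma. ∎

The next lemma creates one prescribed relation and no other.

**Lemma 3.** *Let $(h_i)_{i\in I}$ be $\varepsilon$-biased in a space $W$ of dimension $s\ge16$, where $0<\varepsilon\le1/(ps)$. Put*
$$\ell=p\Big\lceil\frac{(s+2)\ln p}{\ln(1/\varepsilon)}\Big\rceil$$
*and suppose $\ell\le s/4$. Let $Y\subseteq W$ be a subspace of dimension at most $s/2$, and let $z\in Y$. Then there is $J\subseteq I$ with $|J|\le\ell$ such that $\langle J\rangle\cap Y=\mathbb Fz$ and $h_j\notin Y$ for all $j\in J$.*

*Proof.* Take independent steps $y_1,\dots,y_\ell$, and let $\mathcal A$ be the event that their sum is $z$. We have $\varepsilon^{\ell/p}\le p^{-s}/4$. By (4), a sum of at least $\ell/p$ steps takes each value with probability between $\frac34p^{-s}$ and $\frac54p^{-s}$. In particular, $\Pr[\mathcal A]\ge\frac34p^{-s}$.

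For $b\in\mathbb F^\ell$, write $b\cdot y=\sum_jb_jy_j$. Let $\mathcal B$ be the event that $b\cdot y\in Y$ for some nonconstant vector $b$. On $\mathcal A$, subtracting a constant vector from $b$ changes $b\cdot y$ by a multiple of $z\in Y$. So on $\mathcal A\cap\mathcal B$ there is a witness $b\ne0$ whose most frequent entry is $0$. It has at least $\ell/p$ zero entries.

Fix such a vector $b$, and let $|b|$ be its number of nonzero entries. A nonzero multiple of a step is distributed as a step, so (4) gives
$$\Pr[b\cdot y\in Y]\le p^{-s/2}+\varepsilon^{|b|}.$$
Conditionally on the steps with $b_j\ne0$, the event $\mathcal A$ has probability at most $\frac54p^{-s}$. Summing over $b$, we obtain
$$\Pr[\mathcal A\cap\mathcal B]\le\tfrac54p^{-s}\Big(p^{\ell-s/2}+\big(1+(p-1)\varepsilon\big)^\ell-1\Big)\le\tfrac54p^{-s}\Big(\tfrac1{16}+e^{1/4}-1\Big)<\tfrac12p^{-s}.$$

Hence some outcome lies in $\mathcal A\setminus\mathcal B$. Let $J$ be the set of indices of its steps. The only combinations $b\cdot y$ that lie in $Y$ are those with constant $b$, and they form $\mathbb Fz$. Unit vectors are nonconstant because $\ell\ge2$, so no single step lies in $Y$. ∎

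*Proof of Theorem 2.* Put $\varepsilon=N^{-1/40}$, $\Lambda=41p\ln p$ and $c_0=1/(400\Lambda)$. Let $T$ be a code of length at most $N^{c_0}$ with basis $x^{(1)},\dots,x^{(r)}$, where $r\le c_0\ln^2N$.

Take $I$ and $U$ from Lemma 2. Enlarge $U$ to a set $U_0\subseteq I$ such that $W_0=\langle I\rangle/\langle U_0\rangle$ has dimension exactly $s_0=\lfloor N^{1/80}\rfloor$. Choose a set $E\subseteq I$, of size equal to the length of $T$, whose columns are independent in $W_0$. Then $E\cap U_0=\emptyset$. We regard $T$ as a subspace of $\mathbb F^E$.

We construct subsets $U_0\subseteq U_1\subseteq\dots\subseteq U_r$ of $I\setminus E$ such that, with $W_j=\langle I\rangle/\langle U_j\rangle$ and $s_j=\dim W_j$,
$$C[E;U_j]=\operatorname{span}\big(x^{(1)},\dots,x^{(j)}\big),\qquad s_j\ge s_0\Big(1-\frac{\Lambda}{\ln N}\Big)^j .$$
For $j=0$ this follows from (3). Suppose it holds for some $j<r$. For large $N$,
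$$N^{1/80}\ge s_j\ge s_0\exp(-2\Lambda r/\ln N)\ge s_0N^{-1/200}\ge N^{1/200}.$$

We apply Lemma 3 in $W_j$, where the columns are still $\varepsilon$-biased. Let $Y$ be the span of the images of the columns in $E$, and let $z$ be the image of $\sum_ex^{(j+1)}_eh_e$. For large $N$ we have $s_j\ge16$, $\varepsilon\le1/(ps_j)$, $\dim Y\le N^{c_0}\le s_j/2$, and
$$\ell=p\Big\lceil\frac{40(s_j+2)\ln p}{\ln N}\Big\rceil\le\frac{\Lambda s_j}{\ln N}\le\frac{s_j}4 .$$
The lemma gives a set $J$. It is disjoint from $E$ because none of its columns lies in $Y$. Put $U_{j+1}=U_j\cup J$. Then $s_{j+1}\ge s_j-\ell$, which gives the required dimension bound.

By (3), a vector $x$ belongs to $C[E;U_{j+1}]$ exactly when the image of $\sum_ex_eh_e$ in $W_j$ lies in $\langle J\rangle\cap Y=\mathbb Fz$. This says that $x\in C[E;U_j]+\mathbb Fx^{(j+1)}$. The induction is complete, and $C[E;U_r]=T$. ∎

*Proof of Theorem 1.* Apply Theorem 2 to the code given by Lemma 1, and take $c=c_0/9$. ∎

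## 4 Lower bounds for decoders and for the MAX-oracle

Let $q=p^e$, and identify $\mathbb F_q$ with $\mathbb F^e$. An *additive code* is an $\mathbb F$-subspace of $\mathbb F_q^n$. Every $\mathbb F_q$-linear code is additive. For a nonempty set $C\subseteq\mathbb F_q^n$, its *codeword polytope* is
$$P(C)=\operatorname{conv}\big\{(\mathbf 1[x_i=b])_{i\in[n],\,b\in\mathbb F_q}:\ x\in C\big\}.$$
Problem (2) is linear optimization over $P(C)$.

Let $\operatorname{dec}(C)$ be the minimum size of a Boolean circuit that computes the value (2) from integer costs $0\le f_i(b)\le nq$. The circuit may depend on $C$ in any way. Bounded-error randomized decoders are covered as well, since they can be turned into circuits at polynomial cost [1]. Translating $C$ only renames symbols, so it changes neither $\operatorname{dec}(C)$ nor $\operatorname{xc}(P(C))$.

The results of this section are the following. In both, $c$ is the constant of Theorem 1.

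**Theorem 3.** *Fix a prime $p$, constants $\alpha,\delta\in(0,1)$ and an integer $\tau\ge3$. Let $n$ be sufficiently large, let $q=p^e\le n^{1/\alpha}$, and put $r=\lfloor c\alpha^2\ln^2n\rfloor$. Every additive code $C\subseteq\mathbb F_q^n$ with at least $p^{n^\alpha}$ words and distance at least $\delta n$ satisfies*
$$\operatorname{xc}(P(C))\ge1.5^r,\qquad\operatorname{dec}(C)\ge\mathrm{SAT}_\tau(r)-n^{O(1)}.\tag{6}$$
*In particular, $\operatorname{xc}(P(C))\ge n^{\Omega(\log n)}$, and under (H), $\operatorname{dec}(C)\ge n^{\omega(1)}$.*

**Theorem 4.** *Fix $q=p^e$, constants $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and an integer $\tau\ge3$. Let $n$ be sufficiently large and let $n^\alpha\le m\le n-n^\alpha$. Let $h(\sigma)=A\sigma+b$ be a random affine map from $\mathbb F_q^n$ to $\mathbb F_q^m$, with any distribution such that*
$$\Pr[h(\sigma)=h(\sigma')]\le q^{-\gamma m}\quad\text{whenever }\sigma\ne\sigma'.$$
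*With probability at least $1-q^{-\gamma m/2}$, every nonempty bin $C$ of $h$ satisfies (6) with $r=\lfloor c\alpha^2\ln^2n\rfloor$.*

Uniform pairwise independent families satisfy the assumption with $\gamma=1$. This includes the dense, Toeplitz and field-multiplication families in [15].

We pass to the prime field by concatenating with the Hadamard code. The *expansion* of an additive code $C$ is
$$\widetilde C=\big\{(z\cdot x_i)_{i\in[n],\,z\in\mathbb F^e}:\ x\in C\big\}\subseteq\mathbb F^{nq}.$$
It has as many words as $C$. If $C$ has relative distance at least $\delta$, then $\widetilde C$ has relative distance at least $(1-1/p)\delta\ge\delta/2$. Each coordinate of $\widetilde C$ is a function of one coordinate of $C$.

**Lemma 4.** *Fix $p$, $\alpha$, $\tau$ and a constant $a>0$. Let $n$ be sufficiently large, $q=p^e\le n^{1/\alpha}$ and $r=\lfloor a\ln^2n\rfloor$. Let $C\subseteq\mathbb F_q^n$ be additive. If every code over $\mathbb F$ of length at most $n^a$ and dimension at most $r$ is a minor of $\widetilde C$, then (6) holds.*

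*Proof.* We begin with the polytope. Let $T$ be the code that encodes $\xi\in\mathbb F^r$ by all entries $\xi_u$ and all differences $\xi_u-\xi_v$ with $u<v$. Its length is at most $r^2\le n^a$, so $T=\widetilde C[E;U]$ for some $E$ and $U$.

The polytope $P(\widetilde C)$ is a linear image of $P(C)$. Requiring the symbol $0$ outside $E\cup U$ defines a face of $P(\widetilde C)$, and the projection of this face to $E$ is $P(T)$. Requiring $\xi_u\in\{0,1\}$ for all $u$ defines a face of $P(T)$. On the vertices of that face,
$$\xi_u\xi_v=\tfrac12\big(\mathbf 1[\xi_u=1]+\mathbf 1[\xi_v=1]+\mathbf 1[\xi_u-\xi_v=0]-1\big),\qquad\xi_u^2=\mathbf 1[\xi_u=1].$$
So $\mathrm{COR}(r)$ is an affine image of that face, and Fact B gives the first bound.

For the second bound, let $T$ instead encode $\xi\in\mathbb F^r$ by the values $z\cdot\xi_J$, for all $\tau$-subsets $J\subseteq[r]$ and all $z\in\mathbb F^J$. Its length is at most $p^\tau r^\tau\le n^a$. Fix $E$ and $U$ with $T=\widetilde C[E;U]$. These sets do not depend on the formula to be tested.

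Read $\xi_v$ as true when it is nonzero. Given a $\tau$-CNF formula $\Phi$, let $\mathcal F$ be the set of pairs $(J,x)$, with $|J|=\tau$ and $x\in\mathbb F^J$, such that $x$ falsifies a clause of $\Phi$ whose variables lie in $J$. At coordinate $(J,z)$, give the symbol $b$ the cost
$$\big|\{x:\ (J,x)\in\mathcal F,\ z\cdot x=b\}\big| .$$
The equation $z\cdot(\xi_J-x)=0$ has $p^\tau$ solutions $z$ if $\xi_J=x$, and $p^{\tau-1}$ otherwise. The encoding of $\xi$ therefore has total cost
$$p^{\tau-1}|\mathcal F|+(p^\tau-p^{\tau-1})\,\big|\{J:(J,\xi_J)\in\mathcal F\}\big| .$$
The minimum over $T$ equals $p^{\tau-1}|\mathcal F|$ exactly when $\Phi$ is satisfiable. Every word of $T$ costs at most $M=p^{2\tau}r^\tau$.

Use these costs on the coordinates of $\widetilde C$ in $E$, and use cost zero on $U$. At every other coordinate, charge $0$ for the symbol $0$ and $M+1$ for any other symbol. The minimum over $\widetilde C$ then equals the minimum over $T$.

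Finally, for each $i\in[n]$, add up the costs of the $q$ coordinates of $\widetilde C$ that are determined by $x_i$. This gives an instance of (2) for $C$ with the same minimum. Its costs are at most $q(M+1)\le nq$. With $E$ and $U$ built in, a circuit of size $n^{O(1)}$ computes these costs from $\Phi$ and compares the decoder's answer with $p^{\tau-1}|\mathcal F|$. Hence $\mathrm{SAT}_\tau(r)\le\operatorname{dec}(C)+n^{O(1)}$. ∎

*Proof of Theorem 3.* The expansion $\widetilde C$ has dimension at least $n^\alpha$ and relative distance at least $\delta/2$. By Theorem 1, Lemma 4 applies with $a=c\alpha^2$. The last sentence of the theorem follows from $\sqrt r=\Theta(\ln n)$, with $\tau$ chosen as in (H). ∎

*Proof of Theorem 4.* Put $n_1=\min(n,2m)$. Let $C_1\subseteq\mathbb F_q^{n_1}$ be obtained from $\ker A$ by shortening all but the first $n_1$ coordinates. Its dimension over $\mathbb F_q$ is at least $n_1-m\ge n^\alpha$.

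Choose $\delta\in(0,1/2)$ whose $q$-ary entropy is at most $\gamma/4$. At most $q^{\gamma n_1/4}\le q^{\gamma m/2}$ vectors of length $n_1$ have weight below $\delta n_1$. Each nonzero one lies in $C_1$ with probability at most $q^{-\gamma m}$. So with probability at least $1-q^{-\gamma m/2}$, the code $C_1$ has relative distance at least $\delta$.

In that case Theorem 1 applies to $\widetilde C_1$, which is a minor of the expansion of $\ker A$. Lemma 4 with $a=c\alpha^2$ gives (6) for $\ker A$. Every nonempty bin is a translate of $\ker A$. ∎

**Examples.** Theorem 3 applies to every Reed–Solomon code of fixed rate in $(0,1)$ over a field $\mathbb F_{2^e}$ of polynomial size, whatever its evaluation points. It also applies to every good family of algebraic-geometry, expander or concatenated linear codes over a fixed field.

Theorem 2 reaches some codes of vanishing relative distance. A primitive binary BCH code of designed distance $d$, with $n^\alpha\le d\le n^{1-\alpha}$, has redundancy at most $d\log_2(n+1)=O(d\ln(n/d))$. By Theorem 2 and Lemma 4, it satisfies (6) with $r=\Theta(\log^2n)$.

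**Approximate oracles.** Apply the oracle (1) to the weights $w(\sigma)=\prod_i2^{-(2n+1)f_i(\sigma_i)}$, which have polynomial bit length. An answer that is correct within a factor $2^n$ determines the integer (2). So the conditional hardness in Theorem 4 also holds for oracles with this error.

## 5 Conclusion

Over a prime field, constant relative distance alone forces a linear code of large dimension $k$ to contain every code of length $k^c$ and dimension $c\log^2k$ as a minor. As a result, no good family of linear codes over a fixed field has a polynomial-size linear programming description. Under (H), no such family has a polynomial-time worst-case soft-decision decoder. Under the same hypothesis, no pairwise independent affine hash family over a fixed field has a polynomial-time MAX-oracle for all product weights.

The main remaining question is whether the dimension $c\log^2k$ in Theorem 1 can be raised to $k^{\Omega(1)}$. That would give NP-hardness, under nonuniform reductions, for every good family with polynomially spaced lengths. For discrete integration, our bounds leave open nonlinear hashes, unions of bins, and solvers that need to succeed only when the hash is drawn after the weights are fixed.
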